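\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\qed{{\hfill $\Box$ \bigskip}}
\def\pf{\noindent{\bf Proof.} }

\begin{document}

\title{\Large\bf On the Consistency of Maximum Likelihood in Truncated and Tobit Regression with Arbitrary Fixed Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider truncated and Tobit regression with independent normal errors and a fixed number of nonrandom regressors, which may be unbounded and arbitrarily ill-conditioned. In the truncated model, the maximum likelihood (ML) estimator is strongly consistent if and only if the smallest eigenvalue of the information matrix diverges. This nonlinear form of the Lai--Robbins--Wei theorem also holds for independent observations from log-concave exponential families. Given consistency, a leverage condition is necessary and sufficient for the usual normal limit of the truncated ML estimator to hold under all local alternatives.

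In the Tobit model, an everywhere consistent estimator exists if and only if distinct parameter values give mutually singular laws to the infinite sample. ML is then strongly consistent at almost every parameter value, and at every value if the regressors are bounded. The exceptional set cannot be removed. We construct regressors of arbitrarily slow growth for which the information diverges everywhere, yet at one parameter value the Tobit ML estimator tends to infinity almost surely. In that example, discarding the censored observations and fitting the truncated model restores consistency.
\end{abstract}

\noindent{\bf Running Title:} Truncated and Tobit ML with arbitrary fixed regressors

\section{Introduction}

Truncated and Tobit regressions are usually fitted by ML, and one would like to know how little can be assumed about the regressors. Wang (2008), confirming two conjectures of Hayashi (2000), showed that under i.i.d.\ sampling a finite nonsingular $E(x_tx_t')$ gives asymptotic normality in both models. Trends, rare dummies and designed experiments call for fixed regressors instead. The classical theorem of Amemiya (1973) then requires that $x_t$ be bounded and that $n^{-1}\sum_{t\le n}x_tx_t'$ have a nonsingular limit.

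For least squares the weakest condition is known. Write $\rho_{\min}$ for the smallest eigenvalue. Strong consistency holds exactly when $\rho_{\min}(\sum_{t\le n}x_tx_t')\to\infty$; see Anderson and Taylor (1976) for normal errors and Lai, Robbins and Wei (1979) in general. The corresponding results for generalized linear models need more. Fahrmeir and Kaufmann (1985) bound the smallest eigenvalue of the information below by a power of the largest, and Chen, Hu and Ying (1999) assume bounded regressors.

Two difficulties appear without such restrictions. Single observations can have large leverage, so the log likelihood need not be approximately quadratic. Also, the unbounded fluctuations of the standardized score in well estimated directions might leak, through the nonlinearity, into poorly estimated ones. We show that neither difficulty affects consistency in the truncated model, while Tobit ML can fail.

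Throughout, $x_1,x_2,\dots$ is a nonrandom sequence spanning $\R^K$, the threshold $c$ is known, and $d=K+1$. We write $P_\theta$ for the law of the infinite sample and $\ell_n$ for the log likelihood of the first $n$ observations. Consistency of the ML estimator $\hat\theta_n$ includes its eventual existence. We call $\theta_0$ \emph{identified} if $P_\theta\perp P_{\theta_0}$ for every $\theta\ne\theta_0$. No estimator can be consistent at two points whose laws are not mutually singular.

\subsection{Truncated Regression Model}

{\bf Assumption 1}. The $y_t$ are independent, and $y_t$ has the law $N(x_t'\beta_0,\sigma_0^2)$ conditioned on $y_t>c$.

We use the natural parameter $\theta=(b,\tau)=(\beta/\sigma^2,1/\sigma^2)$ in $\Theta=\R^K\times(0,\infty)$. Then
\begin{equation}
\ell_n(\theta)=\sum_{t\le n}\{\theta'T_t-\psi_t(\theta)\},\qquad T_t=(x_ty_t,\,-y_t^2/2),
\end{equation}
where $\psi_t$ is the log normalizing constant. Put $I_t(\theta)=\nabla^2\psi_t(\theta)$ and $J_n=\sum_{t\le n}I_t(\theta_0)$. Let $\lambda=\phi/(1-\Phi)$ be the inverse Mills ratio, and set
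\[
v_t=(c-x_t'\beta_0)/\sigma_0,\qquad \omega_t=1-\lambda(v_t)\{\lambda(v_t)-v_t\}\in(0,1).
\]
The mean of $y_t$ is $x_t'\beta_0+\sigma_0\lambda(v_t)$ and its variance is $\sigma_0^2\omega_t$.

Theorem \ref{main} shows that strong consistency, weak consistency, identification and $\rho_{\min}(J_n)\to\infty$ are all equivalent to
\begin{equation}\label{D}
\sum_{t}\Bigl[\omega_t\{x_t'a+k\lambda(v_t)\}^2+k^2\omega_t^2\Bigr]=\infty
\quad\text{for every nonzero }(a,k)\in\R^K\times\R .
\end{equation}
If the truncation probabilities $\Phi(v_t)$ stay away from one, this is exactly the least squares condition. Theorem \ref{general} treats general log-concave exponential families. Theorem \ref{normal} assumes (\ref{D}) and gives the exact condition for asymptotic normality under all local alternatives.

The consistency proof does not linearize the likelihood equations at $\theta_0$. After one auxiliary variable is added, the sufficient statistic has a log-concave density. The corresponding ML estimator then lies within a bounded number of standard errors of an estimator built from the logarithmic gradient of that density, and this gradient obeys a reversed maximal inequality. The last step adapts the observation of Stam (1959) that the score of a sum is a conditional expectation. We also use self-concordance (Nesterov and Nemirovskii, 1994), whose link with log-concave exponential families appears in Bubeck and Eldan (2015).

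\subsection{Tobit Model}

{\bf Assumption 1'}. $y_t=\max\{x_t'\beta_0+\epsilon_t,c\}$, where the $\epsilon_t$ are i.i.d.\ $N(0,\sigma_0^2)$.

Here we take $\theta=(\delta,\gamma)=(\beta/\sigma,1/\sigma)\in\Theta$. With $D_t=1_{\{y_t=c\}}$, observation $t$ contributes
\begin{equation}\label{tobit}
(1-D_t)\log\{\gamma\,\phi(\gamma y_t-x_t'\delta)\}+D_t\log\Phi(\gamma c-x_t'\delta)
\end{equation}
to $\ell_n$. This is concave in $\theta$ (Olsen, 1978).

Theorem \ref{ae} shows that an everywhere consistent estimator exists exactly when every $\theta$ is identified, and that ML is strongly consistent at almost every identified $\theta$. It holds for any model with independent observations, positive densities and a log density concave in $\theta$. The use of a prior to obtain almost everywhere statements goes back to Doob (1949) and, for least squares, to Sternby (1977). Doob's argument needs the parameter to be a measurable function of the sample. Our task is to derive this from pairwise singularity alone.

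Theorem \ref{bounded} removes the exceptional set for bounded regressors. Theorem \ref{counter} shows that no growth condition can replace boundedness, and Corollary \ref{baire} shows that the exceptional set can contain a dense $G_\delta$. Chardon, Pathak and Zhivotovskiy (2026) study a related effect, the inflation of the logistic likelihood ratio under unfavorable designs. Our example concerns the estimator itself, along one infinite design.

Section 2 treats the truncated model and Section 3 the Tobit model. We shall use three known results.

\begin{prop}\label{lc}\footnote{For (i) see Pr\'ekopa (1973) and Borell (1974). For (ii) see Lov\'asz and Vempala (2007, Theorem 5.14), Fresen (2013), and Cule and Samworth (2010).}
{\bf (Log-concave laws):} (i) Products, linear images and weak limits of log-concave probability laws are log-concave. Such a law has a log-concave density on the affine hull of its support.

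(ii) The set ${\cal L}_d$ of log-concave densities on $\R^d$ with mean zero and identity covariance is compact in $L^1$. There is a constant $C_d$ such that every $g\in{\cal L}_d$ satisfies $g(z)\le C_de^{-\|z\|/C_d}$ for all $z$, and $g(z)\ge1/C_d$ for $\|z\|\le1/9$.
\end{prop}

\begin{prop}\label{kak}\footnote{Kakutani (1948).}
{\bf (Product measures):} Let $P_t$ and $Q_t$ be equivalent laws with Hellinger affinity $\alpha_t$. The products $P$ and $Q$ are equivalent if $\prod_t\alpha_t>0$. Otherwise they are singular, and $\prod_{t\le n}dQ_t/dP_t\to0$ $P$-a.s.
\end{prop}

\begin{prop}\label{bil}\footnote{Billingsley (1968, Theorem 12.2).}
{\bf (Maximal inequality):} Let $X_0=0$ and $a_0\ge a_1\ge\dots\ge0$. If $E|X_n-X_m|^4\le(a_m-a_n)^2$ for all $m<n$, then $P(\sup_n|X_n|>\eps)\le Ca_0^2/\eps^4$ for an absolute constant $C$.
\end{prop}

\section{Consistency and Asymptotic Normality in the Truncated Regression Model}

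For $u=(u_b,u_\tau)\in\R^d$, write
\[
|u|^2_{t,\theta}=u'I_t(\theta)u,\qquad |u|_t=|u|_{t,\theta_0},\qquad \|u\|^2_{n,\theta}=\sum_{t\le n}|u|^2_{t,\theta}.
\]
The directions with finite total information form the subspace
\[
{\cal N}=\Bigl\{u:\sum_t|u|_t^2<\infty\Bigr\}.
\]
We consider only $n\ge n_0$, where $x_1,\dots,x_{n_0}$ span $\R^K$.

\begin{lemma}\label{sc}
There is an absolute constant $\kappa\ge1$ such that the following hold whenever $\theta,\theta+w\in\Theta$, $u\in\R^d$ and $0\le r\le1$.
\begin{enumerate}
\item[(i)] If $y_t$ has mean $m$ and variance $s^2$ under $\theta$, then $|u|^2_{t,\theta}$ is within a factor $\kappa$ of $s^2(x_t'u_b-u_\tau m)^2+s^4u_\tau^2$.
\item[(ii)] $\bigl|\frac{d}{dr}|u|^2_{t,\theta+rw}\bigr|\le\kappa\,|u|^2_{t,\theta+rw}\,|w|_{t,\theta+rw}$.
\item[(iii)] $\min(1,|w|_{t,\theta})\le2\kappa\,|w|_{t,\theta+rw}$.
\item[(iv)] If $\kappa|w|_{t,\theta}\le1$, then $|u|_{t,\theta+rw}$ is within a factor $\exp(\kappa|w|_{t,\theta})$ of $|u|_{t,\theta}$.
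\end{enumerate}
\end{lemma}

\pf The density of $\xi=(y_t-m)/s$ is in ${\cal L}_1$, and
\begin{equation}\label{dec}
u'(T_t-ET_t)=s(x_t'u_b-u_\tau m)\,\xi-\tfrac12u_\tau s^2(\xi^2-1).
\end{equation}
By Proposition \ref{lc}(ii), over ${\cal L}_1$ and $p^2+q^2=1$, the variance of $p\xi+q(\xi^2-1)$ is bounded away from zero and its third absolute moment is bounded. This gives (i) and the bound $E|u'(T_t-ET_t)|^3\le\kappa|u|^3_{t,\theta}$. The derivative in (ii) is a mixed third central moment, so (ii) follows from H\"older's inequality.

Let $\varphi(r)=|w|_{t,\theta+rw}$. By (ii), either $\varphi\equiv0$ or $1/\varphi$ is Lipschitz with constant $\kappa/2$. This gives (iii). It also gives $\varphi(r)\le2\varphi(0)$ when $\kappa\varphi(0)\le1$, and integrating (ii) then gives (iv). \qed

By (i), $J_n$ is nonsingular and $\ell_n$ is strictly concave. The ellipsoids $\{u:u'J_nu\le1\}$ are compact and decrease to a set that spans ${\cal N}$. Since $a'J_n^{-1}a$ is the maximum of $(a'u)^2$ over the $n$th ellipsoid,
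\begin{equation}\label{perp}
a'J_n^{-1}a\to0\iff a\perp{\cal N}.
\end{equation}
The Hellinger affinity between $\theta_0$ and $\theta_0+w$ for observation $t$ satisfies
\[
-\log\alpha_t=\frac12\int_0^1\min(r,1-r)\,|w|^2_{t,\theta_0+rw}\,dr .
\]
By (iii), (iv) and Proposition \ref{kak}, it follows that
\begin{equation}\label{equiv}
P_{\theta_0+w}\text{ and }P_{\theta_0}\text{ are equivalent if }w\in{\cal N},\text{ and singular otherwise.}
\end{equation}

The next lemma is the main tool. Its constants do not depend on the design.

\begin{lemma}\label{key}
Let $S_n$, $n\ge n_0$, be partial sums of independent random vectors in $\R^d$. Suppose that $S_n$ has a log-concave density $f_n$ and covariance $V_n$. Put $p_n=-\nabla\log f_n(S_n)$, which exists a.s. There is a constant $C$, depending only on $d$, such that:
\begin{enumerate}
\item[(a)] $P(\sup_{n\ge m}|a'p_n|>\eps)\le C(a'V_m^{-1}a)^{1/2}/\eps$ for all $a$, $m\ge n_0$ and $\eps>0$.
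\item[(b)] If the density proportional to $e^{u's}f_n(s)$ has mean equal to the realized $S_n$ and covariance $H$, then $(u-p_n)'H(u-p_n)\le C$.
\item[(c)] The variables $\sup_u\{u'S_n-\log\int e^{u's}f_n(s)\,ds\}$ are bounded in probability.
\end{enumerate}
\end{lemma}

\pf (a) Fix $z\in\R^d$. Let $P$ and $Q$ be the laws of the paths $(S_n)_{n\ge m}$ and $(S_n+z)_{n\ge m}$. Their total variation distance is that between $S_m$ and $S_m+z$. A density $g\in{\cal L}_d$ is unimodal on every line, so
\[
\int|g(s-\zeta)-g(s)|\,ds\le2\|\zeta\|\int_{\zeta^\perp}\sup_rg(s+r\zeta)\,ds\le C\|\zeta\|
\]
by Proposition \ref{lc}(ii). After standardizing, the distance between $P$ and $Q$ is therefore at most $C(z'V_m^{-1}z)^{1/2}$.

Fix $M\ge m$. Let $B_n$ be the set of paths for which $n$ is the \emph{last} index in $[m,M]$ with $f_n(s_n-z)<f_n(s_n)/e$. This set depends only on $s_n$ and the later increments. Those increments are independent of $s_n$ and have the same law under $P$ and $Q$. Hence $Q(B_n)\le P(B_n)/e$. The sets $B_n$ are disjoint, so
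\[
(1-e^{-1})\,P\Bigl(\bigcup_nB_n\Bigr)\le C(z'V_m^{-1}z)^{1/2}.
\]
Let $M\to\infty$, and do the same for $-z$. Outside the two exceptional events, $\log f_n(S_n\pm z)\ge\log f_n(S_n)-1$ for all $n\ge m$. Concavity then gives $|z'p_n|\le1$. Take $z=a/\eps$.

(b) Standardize the tilted density to get $g\in{\cal L}_d$. Then $\nabla\log g(0)=H^{1/2}(u-p_n)$. On the ball $\|z\|\le1/9$,
\[
-2\log C_d\le\log g(z)-\log g(0)\le z'\nabla\log g(0).
\]
Thus $\|\nabla\log g(0)\|\le18\log C_d$.

(c) We may standardize $S_n$. By Markov's inequality the supremum is at most $-\log q_n(S_n)$, where $q_n(s)$ is the infimum of the $f_n$-probabilities of closed half-spaces containing $s$. Every subsequence of $(f_n)$ has a further subsequence converging in $L^1$ to a log-concave density. Along it, $q_n$ converges uniformly to a function that is positive on the interior of the limiting support. This proves (c). \qed

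We also want to treat single coefficients when others cannot be estimated. Suppose that
\begin{equation}\label{sig}
u_\tau=0\quad\text{for every }u\in{\cal N}.
\end{equation}
This holds if ${\cal N}=\{0\}$, and by Lemma \ref{sc}(i) it holds if $\sum_t\omega_t^2=\infty$. Let
\[
{\cal N}_0=\{(u_b,0):x_t'u_b=0\text{ for all large }t\}\subset{\cal N},
\]
and let $\Pi$ be the orthogonal projection onto ${\cal N}_0^\perp$. Call a sequence $u_n$ \emph{negligible} if $\Pi u_n$ is bounded and all its limit points lie in ${\cal N}$. Sums of negligible sequences are negligible. A negligible sequence satisfies $a'u_n\to0$ for all $a\perp{\cal N}$, so its last coordinate tends to zero. When ${\cal N}=\{0\}$, negligible simply means $u_n\to0$.

\begin{lemma}\label{neg}
Assume (\ref{sig}). Let $\theta_n\in\Theta$ with $\theta_n-\theta_0$ negligible. If $\sum_{t\le n}\min(1,|w_n|^2_{t,\theta_n})$ is bounded in $n$, then $w_n$ is negligible.
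\end{lemma}

\pf For $t$ beyond some $t_0$, shifting $w$ or $\theta$ by an element of ${\cal N}_0$ does not change $|w|_{t,\theta}$. We keep only these $t$, and may then assume that $w_n$ and $\theta_n-\theta_0$ lie in ${\cal N}_0^\perp$. It suffices to consider subsequences along which $\theta_n\to\theta^*\in\theta_0+{\cal N}\subset\Theta$.

Suppose that $\|w_n\|\to\infty$ and $w_n/\|w_n\|\to w$. Then $w\notin{\cal N}_0$, so $|w|_{t,\theta^*}>0$ for infinitely many $t$. Each such term of the sum tends to one, a contradiction.

Suppose instead that $w_n\to w$. Fatou's lemma gives $\sum_t|w|^2_{t,\theta^*}<\infty$. Since $|\theta^*-\theta_0|_t\to0$, Lemma \ref{sc}(iv) gives $w\in{\cal N}$. \qed

\begin{thm}\label{main}
Under Assumption 1 the following are equivalent:
\begin{enumerate}
\item[(a)] $\rho_{\min}(J_n)\to\infty$;
\item[(b)] condition (\ref{D}) holds;
\item[(c)] $\theta_0$ is identified;
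\item[(d)] $\hat\theta_n\to\theta_0$ almost surely;
\item[(e)] $\hat\theta_n\to\theta_0$ in probability.
\end{enumerate}
If only (\ref{sig}) holds, then almost surely $\hat\theta_n$ exists for large $n$, $\hat\sigma_n^2\to\sigma_0^2$, and $a'\hat\beta_n\to a'\beta_0$ for every $a$ with $(a,0)\perp{\cal N}$.
\end{thm}

\pf Each of (a), (b), (c) says that ${\cal N}=\{0\}$, by (\ref{perp}), Lemma \ref{sc}(i) and (\ref{equiv}) respectively. We first show that under (\ref{sig}), $\hat\theta_n-\theta_0$ is a.s.\ negligible. This proves the last assertion, and also that (a) implies (d).

\medskip\noindent\emph{Step 1: an auxiliary observation.}
Let $Y$ be exponential with rate $\tau_0$ and independent of the sample. Put $q=Y+\sum_{t\le n}y_t^2/2$. The vector $(y_1,\dots,y_n,q)$ has density proportional to
\[
\exp\Bigl(b_0'\sum_{t\le n}x_ty_t-\tau_0q\Bigr)
\]
on the convex set $\{y_t>c\text{ for all }t\le n,\ q>\sum_{t\le n}y_t^2/2\}$. Its surjective linear image
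\[
S_n=\Bigl(\sum_{t\le n}x_ty_t,\,-q\Bigr)=(0,-Y)+\sum_{t\le n}T_t
\]
therefore has a log-concave density. Thus Lemma \ref{key} applies, with $V_n\ge J_n$.

The augmented log likelihood is $\ell_n(\theta)+\log\tau-\tau Y$. It belongs to an exponential family with sufficient statistic $S_n$ and open natural parameter space $\Theta$. Almost surely $S_n$ is interior to its convex support. Hence the augmented likelihood has a maximizer $\bar\theta_n\in\Theta$, at which the mean of the sufficient statistic equals $S_n$ (Barndorff-Nielsen, 1978, Chapter 9).

\medskip\noindent\emph{Step 2: $\bar\theta_n-\theta_0$ is negligible.}
By Lemma \ref{key}(a) and (\ref{perp}), almost surely $p_n$ is bounded and $a'p_n\to0$ for all $a\perp{\cal N}$. So $p_n$ is negligible, and $\tilde\theta_n=\theta_0+p_n$ lies in $\Theta$ for large $n$. Put $w_n=\bar\theta_n-\tilde\theta_n$. Lemma \ref{key}(b) gives $\|w_n\|^2_{n,\bar\theta_n}\le C$. By Lemma \ref{sc}(iii),
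\[
\sum_{t\le n}\min(1,|w_n|^2_{t,\tilde\theta_n})\le4\kappa^2C .
\]
By Lemma \ref{neg}, $w_n$ is negligible. So is $\bar\theta_n-\theta_0=p_n+w_n$.

\medskip\noindent\emph{Step 3: removing the auxiliary observation.}
Let ${\cal E}_n=\{w:\|w\|_{n,\bar\theta_n}\le1/\kappa\}$. By Lemma \ref{neg}, every sequence $w_n\in{\cal E}_n$ is negligible. Hence $\max_{{\cal E}_n}|w_\tau|\to0$, and $\bar\theta_n+{\cal E}_n\subset\Theta$ for large $n$. The augmented likelihood equations give $\nabla\ell_n(\bar\theta_n)=(0,Y-1/\bar\tau_n)$, which is bounded. By Lemma \ref{sc}(iv), for large $n$ and all $w$ on the boundary of ${\cal E}_n$,
\[
\ell_n(\bar\theta_n+w)-\ell_n(\bar\theta_n)\le|Y-1/\bar\tau_n|\,|w_\tau|-\frac1{2e^2\kappa^2}<0 .
\]
By concavity $\hat\theta_n$ exists and lies in $\bar\theta_n+{\cal E}_n$. Thus $\hat\theta_n-\theta_0$ is negligible.

\medskip\noindent\emph{Step 4: (e) implies (a).}
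Assume (e). Put $\Delta=\hat\theta_n-\theta_0$ and $\varphi(r)=\|\Delta\|_{n,\theta_0+r\Delta}$. Since $\hat\tau_n\to\tau_0$ in probability, Lemma \ref{key}(c) gives
\[
\int_0^1r\varphi(r)^2\,dr=\ell_n(\hat\theta_n)-\ell_n(\theta_0)=O_p(1).
\]
Summing Lemma \ref{sc}(ii) over $t$ shows that $1/\varphi$ is Lipschitz with constant $\kappa/2$ when $\Delta\ne0$. If $\max\varphi=M$, the integral is therefore at least $\int_0^{1/4}r(1/M+\kappa r/2)^{-2}dr$, which tends to infinity with $M$. Hence $\max\varphi=O_p(1)$. Using (ii) again, $|u|_{t,\theta_0+r\Delta}\le O_p(1)|u|_t$ uniformly in $u$, $r$ and $t\le n$.

Take $u\in{\cal N}$. The likelihood equations give
\[
\sum_{t\le n}u'(T_t-ET_t)=\sum_{t\le n}\int_0^1u'I_t(\theta_0+r\Delta)\Delta\,dr .
\]
For fixed $m$, the first $m$ terms on the right are $o_p(1)$. By the Cauchy--Schwarz inequality, the rest have absolute sum at most $O_p(1)(\sum_{t>m}|u|_t^2)^{1/2}$, with a factor that does not depend on $m$. So the left side tends to zero in probability. It also converges in $L^2$ to a variable with variance $\sum_t|u|^2_t$. Hence $u=0$. \qed

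If $\sup_tv_t<\infty$, then ${\cal N}=\{(u_b,0):\sum_t(x_t'u_b)^2<\infty\}$. In that case $a'\hat\beta_n$ is strongly consistent whenever $a'(\sum_{t\le n}x_tx_t')^{-1}a\to0$. This is the condition of Lai, Robbins and Wei for a single coefficient. When it fails, (\ref{equiv}) shows that no estimator of $a'\beta$ is consistent throughout a neighborhood of $\theta_0$.

The argument extends beyond the normal model.

\begin{thm}\label{general}
Let $T_t\in\R^d$ be independent with laws $e^{\theta'z-\psi_t(\theta)}\nu_t(dz)$, where the $\nu_t$ are arbitrary log-concave probability laws, possibly degenerate. Suppose that $\psi_t(\theta_0)<\infty$ for all $t$, and that $J_n=\sum_{t\le n}\nabla^2\psi_t(\theta_0)$ is nonsingular for some $n$. Let $\hat\theta_n$ maximize the likelihood over its natural domain. Then strong consistency at $\theta_0$, weak consistency at $\theta_0$ and $\rho_{\min}(J_n)\to\infty$ are equivalent.
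\end{thm}

\pf Every exponential tilt of $\nu_t$ is log-concave. By Proposition \ref{lc}, the domain of $\psi_t$ is open and parts (ii)--(iv) of Lemma \ref{sc} hold on it. Lemma \ref{key} applies directly to $S_n=\sum_{t\le n}T_t$, and $\hat\theta_n$ exists as in Step 1.

Suppose $\rho_{\min}(J_n)\to\infty$. Then $p_n\to0$ a.s. Put $w_n=\hat\theta_n-\theta_0-p_n$. As in Step 2, for each $m$ and all large $n$,
\[
\sum_{t\le m}\min(1,|w_n|^2_{t,\theta_0+p_n})\le4\kappa^2C .
\]
If $\|w_n\|\ge\eps$ along a subsequence, shrink $w_n$ to length $\eps$ and take a limit point $w$. Then $\sum_t\min(1,|w|_t^2)<\infty$, which contradicts $\rho_{\min}(J_n)\to\infty$. So $\hat\theta_n\to\theta_0$ a.s. The converse is Step 4. \qed

This covers gamma regression with canonical link and known shape at least one. It also covers multivariate normal regression with known covariance, truncated to arbitrary convex sets with nonempty interior.

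We return to Assumption 1. Define the leverages $h_{tn}={\rm tr}\{J_n^{-1}I_t(\theta_0)\}$, which sum to $d$.

\begin{thm}\label{normal}
Suppose that Assumption 1 holds and $\rho_{\min}(J_n)\to\infty$. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $\max_{t\le n}h_{tn}\Phi(v_t)\to0$;
\item[(b)] for every $u\in\R^d$, $J_n^{1/2}(\hat\theta_n-\theta_n)\to_dN(0,{\rm Id})$ under $\theta_n=\theta_0+J_n^{-1/2}u$.
\end{enumerate}
If (a) fails, no estimator has property (b).
\end{thm}

\pf Let $Z_n=\sum_{t\le n}Z_{tn}$, where $Z_{tn}=J_n^{-1/2}(T_t-ET_t)$, and let $\Lambda_n(u)=\log Ee^{u'Z_n}$. Expectations are under $\theta_0$. By (\ref{dec}),
\[
Z_{tn}=A_{tn}\xi_t+B_{tn}(\xi_t^2-1),
\]
where $\xi_t$ is the standardized $y_t$. The vectors $A_{tn}$ are bounded, and $\|B_{tn}\|\le\sigma_0^2\rho_{\min}(J_n)^{-1/2}\to0$.

Assume (a). Fix $u$ and a small $\eps>0$. If $h_{tn}\le\eps$, Lemma \ref{sc}(iv) gives
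\[
\log Ee^{u'Z_{tn}}=\tfrac12\{1+O(\sqrt\eps)\}{\rm Var}(u'Z_{tn}).
\]
There are at most $d/\eps$ other terms. For these, $v_t\to-\infty$ uniformly, so dominated convergence gives $\log Ee^{u'Z_{tn}}-\frac12{\rm Var}(u'Z_{tn})\to0$. Hence $\Lambda_n(u)\to\|u\|^2/2$, locally uniformly by convexity. It follows that $Z_n\to_dN(u,{\rm Id})$ under $\theta_n$. The vector $J_n^{1/2}(\hat\theta_n-\theta_0)$ maximizes the concave function $w'Z_n-\Lambda_n(w)$, so it equals $Z_n+o_p(1)$. This proves (b).

Conversely, suppose that some estimator $\theta_n^*$ has property (b), and put $U_n=J_n^{1/2}(\theta_n^*-\theta_0)$. Take any subsequence along which $(U_n,Z_n)\to_d(U,Z)$ under $\theta_0$. By Lemma \ref{sc}(iv), $\Lambda_n$ is uniformly bounded on $\|u\|\le1/\kappa$ for large $n$. Uniform integrability gives $EZ=0$, $E\|Z\|^2=d$ and
\[
E[g(U)e^{u'Z}]\big/Ee^{u'Z}=Eg(U+u)
\]
for small $u$ and bounded continuous $g$. Differentiating at $u=0$ gives $E[Z\mid U]=U$. Since $E\|U\|^2=d$, we get $Z=U$. So $Z$ is normal.

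If (a) fails, choose a subsequence and indices $t_n$ with $h_{t_nn}\Phi(v_{t_n})\ge\eps$. Along a further subsequence, $v_{t_n}$ converges in $(-\infty,\infty]$ and $Z_{t_nn}\to_dA\xi$ with $A\ne0$. Here $\xi$ is a standardized truncated normal or exponential variable. Then $Z$ has the non-normal independent summand $A\xi$, which contradicts Cram\'er's decomposition theorem. \qed

Large leverage is thus allowed, but only at observations that are hardly truncated. The limit law passes to the original parameters because $(\hat\beta_n-\beta_0,\hat\sigma_n^2-\sigma_0^2)$ is $1/\hat\tau_n$ times a fixed invertible linear function of $\hat\theta_n-\theta_0$.

\section{Consistency and Inconsistency in the Tobit Model}

Lemma \ref{post} and Theorem \ref{ae} use only two properties of the model. The observations are independent, and their densities are positive and log-concave in $\theta$ on an open convex set $\Theta$.

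Let ${\cal I}$ be the set of identified points. By Proposition \ref{kak}, its complement is the projection of a $\sigma$-compact set, so ${\cal I}$ is Borel. Given a prior $\pi$ with compact support in $\Theta$, draw $\theta$ from $\pi$ and then $y=(y_1,y_2,\dots)$ from $P_\theta$. Let $\pi_y$ be the conditional law of $\theta$ given $y$, and let $A_y$ be the affine hull of its support.

\begin{lemma}\label{post}
For almost every $y$ with $\dim A_y\ge1$, the restriction of $\pi_y$ to ${\cal I}$ is carried by a proper affine subspace of $A_y$.
\end{lemma}

\pf The set $A_y$ is the posterior mean plus the range of the posterior covariance, so it depends measurably on $y$. By Bayes' formula and positivity of the densities, $\pi_y$ is equivalent to the conditional law of $\theta$ given $(y_t)_{t>m}$, for every $m$. Hence $A_y$ is a.s.\ a tail variable. By Kolmogorov's zero-one law, for $\pi$-almost every $\theta$ it is $P_\theta$-a.s.\ equal to a nonrandom affine subspace containing $\theta$.

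Write $\theta\succ\eta$ if $\ell_n(\theta)-\ell_n(\eta)\to\infty$. When $\dim A_y\ge1$, define
\[
G_y=\{\theta\in A_y\cap\Theta:\ \theta\succ\eta\text{ for almost every }\eta\in A_y\cap\Theta\},
\]
using Lebesgue measure on $A_y$. The event $\{\theta\in G_y\}$ is jointly measurable, since Lebesgue measure can be replaced by the normal law with the posterior mean and covariance.

If $\theta\in{\cal I}$, then $\theta\succ\eta$ holds $P_\theta$-a.s.\ for each fixed $\eta\ne\theta$, by Proposition \ref{kak}. Because $A_y$ is nonrandom under $P_\theta$, Fubini's theorem gives $\theta\in G_y$ a.s.\ on the event $\{\theta\in{\cal I},\ \dim A_y\ge1\}$. Thus $\pi_y({\cal I}\setminus G_y)=0$ for almost every $y$ with $\dim A_y\ge1$.

The set $G_y$ is convex because each $\ell_n$ is concave. It is Lebesgue null in $A_y$, since otherwise almost every pair of its points would satisfy both $\theta\succ\eta$ and $\eta\succ\theta$. A null convex set lies in a proper affine subspace. \qed

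\begin{thm}\label{ae}
Let Assumption 1' hold, with arbitrary regressors.
\begin{enumerate}
\item[(a)] There is an estimator that is strongly consistent at every $\theta\in\Theta$ if and only if every $\theta$ is identified.
\item[(b)] The ML estimator is strongly consistent at Lebesgue almost every identified $\theta$.
\end{enumerate}
\end{thm}

\pf (a) Only sufficiency needs proof. Let $B\subset\Theta$ be compact and convex. For a prior $\pi$ on $B$, let $R_n(\pi)$ be the Bayes risk under squared error loss, based on $n$ observations. If ${\cal I}=\Theta$, Lemma \ref{post} forces $\dim A_y=0$ a.s. So $\theta$ is a function of $y$, and $R_n(\pi)\downarrow0$ by martingale convergence.

Estimators with values in $B$ have continuous risk functions, by Scheff\'e's lemma. Thus $R_n$ is upper semicontinuous on the weakly compact set of priors on $B$. Dini's theorem gives $\sup_\pi R_n(\pi)\to0$. In a dominated model with a compact convex parameter set and squared error loss, this supremum is the minimax risk (Le Cam, 1986, Chapter 2).

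Take compact convex sets $B_j\uparrow\Theta$. Choose $n_1<n_2<\dots$ and estimators $\theta_j^*$, based on $n_j$ observations, with risk at most $2^{-j}$ on $B_j$. Use $\theta_j^*$ for $n_j\le n<n_{j+1}$. This estimator is strongly consistent everywhere by the Borel--Cantelli lemma.

(b) Let $\pi$ be uniform on a closed ball $B\subset\Theta$. The posterior $\pi_n$ given $n$ observations is log-concave, and it converges weakly to $\pi_y$ a.s. By Proposition \ref{lc}(i), $\pi_y$ has a density on $A_y$. Lemma \ref{post} then gives $\pi_y({\cal I})=0$ when $\dim A_y\ge1$. Therefore, for almost every $\theta\in{\cal I}\cap B$, the posterior $\pi_n$ converges $P_\theta$-a.s.\ to the point mass at $\theta$.

Let $m_n$ be any maximizer of $\ell_n$ over $B$, and let $U$ be the intersection of $B$ with the ball of radius $\eps$ about $\theta$. For $\eta\in U$, concavity gives $\ell_n((m_n+\eta)/2)\ge\ell_n(\eta)$. Hence
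\[
\pi_n\bigl((m_n+U)/2\bigr)\ge2^{-d}\pi_n(U).
\]
The two sets are disjoint if $\|m_n-\theta\|\ge4\eps$, while $\pi_n(U)\to1$. So all maximizers over $B$ converge to $\theta$. If $\theta$ is interior to $B$, concavity shows that they are eventually the global maximizers. Countably many open balls cover $\Theta$, which completes the proof. \qed

For bounded regressors there are no exceptional points. In the next theorem $J_n$ denotes the Tobit information matrix at $\theta_0$.

\begin{thm}\label{bounded}
Let Assumption 1' hold with $\sup_t\|x_t\|<\infty$. If $\rho_{\min}(\sum_{t\le n}x_tx_t')\to\infty$, then at every $\theta_0$ we have $\hat\theta_n\to\theta_0$ a.s.\ and $J_n^{1/2}(\hat\theta_n-\theta_0)\to_dN(0,{\rm Id})$. Otherwise no $\theta_0$ is identified.
\end{thm}

\pf If the eigenvalue stays bounded, some $a\ne0$ has $\sum_t(x_t'a)^2<\infty$. Then $\beta_0$ and $\beta_0+a$ give equivalent laws even before censoring. Suppose now that it diverges.

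The term (\ref{tobit}) depends on $\theta$ only through $L_t\theta=(x_t'\delta,\gamma)$. The information $Q_t$ for these two arguments is positive definite and continuous in $x_t'\delta_0$, so its eigenvalues stay away from $0$ and $\infty$. Put $W_t=Q_t^{1/2}L_t$. The $W_t$ are bounded, $J_n=\sum_{t\le n}W_t'W_t$, and $\rho_{\min}(J_n)\to\infty$.

The third derivatives of (\ref{tobit}) in its two arguments are locally bounded, uniformly in $y_t$. By the information equality (Wang, 2008, Section 3), for small $\Delta$,
\begin{equation}\label{exp}
\nabla\ell_n(\theta_0+\Delta)=-J_n\Delta+\sum_{t\le n}W_t'\bigl\{\xi_t+\Xi_tW_t\Delta+O(\|W_t\Delta\|^2)\bigr\}.
\end{equation}
Here the pairs $(\xi_t,\Xi_t)$ are independent and centered, with bounded fourth moments, and ${\rm Var}\,\xi_t={\rm Id}$.

Let $U_n=\sum_{t\le n}W_t'\xi_t$. For $\mu>0$ and a unit vector $a$, put $w_n=(\mu\,{\rm Id}+J_n)^{-1}a$ and $c_{nt}=W_tw_n1_{\{t\le n\}}$. Then $w_n'U_n=\sum_tc_{nt}'\xi_t$. Expanding the squares gives, for $m<n$,
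\[
\sum_t\|c_{nt}-c_{mt}\|^2+\mu\|w_n-w_m\|^2=a'w_m-a'w_n .
\]
Hence $E|w_n'U_n-w_m'U_m|^4\le C(a'w_m-a'w_n)^2$. Since $a'w_0=1/\mu$, Proposition \ref{bil} gives
\[
P\Bigl(\sup_n|w_n'U_n|>\mu^{-1/3}\Bigr)\le C\mu^{-2/3}.
\]
Apply the Borel--Cantelli lemma with $a$ in the standard basis and $\mu$ a power of two. Almost surely, for all large such $\mu$,
\[
\sup_n\|(\mu\,{\rm Id}+J_n)^{-1}U_n\|\le\sqrt d\,\mu^{-1/3}.
\]
Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $J_n$, with eigenvalues $\rho_1,\dots,\rho_d$. Choosing $\mu\in[\rho_i,2\rho_i)$ gives $u_i'U_n=O(\rho_i^{2/3})$ a.s. The same bound holds with $\xi_t$ replaced by any column of $\Xi_tW_t$.

Consider the box $|u_j'\Delta|\le\rho_j^{-1/4}$, $j\le d$. On it, the Cauchy--Schwarz inequality gives
\[
\sum_{t\le n}\|W_tu_i\|\,\|W_t\Delta\|^2\le C\sum_j\rho_j^{-1/2}\sum_{t\le n}\|W_tu_i\|\,\|W_tu_j\|\le Cd\,\rho_i^{1/2}.
\]
So $u_i'\nabla\ell_n(\theta_0+\Delta)=-\rho_iu_i'\Delta+O(\rho_i^{2/3})$ uniformly on the box. On the faces $|u_i'\Delta|=\rho_i^{-1/4}$ the first term has size $\rho_i^{3/4}$, so the gradient points inward for large $n$. By concavity $\hat\theta_n-\theta_0$ lies in the box. This proves strong consistency.

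Finally, $\max_t\|W_tJ_n^{-1/2}\|\to0$. By (\ref{exp}),
\[
J_n^{-1/2}\nabla\ell_n(\theta_0+J_n^{-1/2}u)=J_n^{-1/2}U_n-u+o_p(1)
\]
uniformly for bounded $u$. Concavity and Lyapunov's theorem give the normal limit. \qed

We now show that the regressors cannot be allowed to grow at any rate.

\begin{thm}\label{counter}
Let Assumption 1' hold with $K=4$ and $c=0$, and let $1\le M_t\to\infty$. There are regressors with $\|x_t\|\le M_t$ for which both of the following hold.
\begin{enumerate}
\item[(a)] At every $\theta$, the smallest eigenvalue of the Tobit information diverges, and the truncated ML estimator computed from the uncensored observations is strongly consistent.
\item[(b)] At $\beta_0=(1,0,0,0)'$ and $\sigma_0=1$, the Tobit ML estimator satisfies, almost surely,
\[
(\hat\beta_1,\hat\beta_2,\hat\beta_3,\hat\sigma)\to(1,0,0,1)\qquad\text{and}\qquad\hat\beta_4\to+\infty .
\]
\end{enumerate}
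Part (b) remains true if finitely many arbitrary regressors are placed in front of the design.
\end{thm}

\pf Write $\delta=(\delta_1,\eta,s)$ with $\eta\in\R^2$, and let $e_1,\dots,e_4$ be the standard basis. For $k\ge2$ put
\[
r_k=\sqrt{\log k},\qquad R_k=2^{3^k},\qquad q_k=R_k\,(1,2^{-k}).
\]
Pair $k$ consists of an observation $B_k$ followed by an observation $A_k$, with regressors
\[
x(B_k)=(-2r_k,\,4q_k,\,-1),\qquad x(A_k)=(-r_k,\,q_k,\,0).
\]
List the pairs in order. After pair $k$, insert the regressors $e_2,e_3,e_4$ whenever $k=2^{j^4}$ for a positive integer $j$. Call all these observations, and any arbitrary initial ones, \emph{special}. Separate the constructed special observations by observations with regressor $e_1$, so many that the special ones have density zero and $\|x_t\|\le M_t$.

Each $e_i$ occurs infinitely often, so the information diverges at every $\theta$. Given the censoring indicators, the uncensored observations satisfy Assumption 1. Their design a.s.\ contains each $e_i$ infinitely often, so it satisfies (\ref{D}). Theorem \ref{main} gives (a).

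We turn to (b). Let $m=m(n)$ be the index of the last pair begun by time $n$. The sample contains $O(m)=o(n)$ special observations, of which $O((\log m)^{1/4})$ have regressor $e_4$. We have $\Phi(-2r_k)\le k^{-2}$, and $\Phi(-r_k)\ge k^{-2/3}$ for large $k$. By the Borel--Cantelli lemma and the strong law, almost surely:
\begin{itemize}
\item only finitely many $B_k$ are uncensored;
\item for large $m$, at least two $A_k$ with $m/2\le k<m$ are uncensored;
\item the sum of $\epsilon_t^2+y_t^2$ over the special observations is $O(m)$;
\item the uncensored vectors $(x_t,y_t)$ eventually span $\R^5$, so that $\hat\theta_n$ exists and is unique.
\end{itemize}
The constants below may depend on the sample path. Write $\hat z_t=x_t'\hat\delta$.

\medskip\noindent\emph{Step 1: $(\hat\delta_1,\hat\gamma)\to(1,1)$.}
The ordinary observations are i.i.d., and their log likelihood involves only $(\delta_1,\gamma)$. Divided by $n$, it converges a.s., locally uniformly, to a function uniquely maximized at $(1,1)$. Each special term is at most $\log^+\gamma$, and their sum at $\theta_0$ is at least $-O(m)$. Thus the concave profile $\sup_{\eta,s}\ell_n$ is eventually smaller on any fixed small circle about $(1,1)$ than at its center.

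\medskip\noindent\emph{Step 2: $\hat\eta\to0$ and $\hat s=O(m)$.}
Replacing $(\hat\eta,\hat s)$ by zero leaves the ordinary terms unchanged and makes the sum of the special terms at least $-O(m\log m)$. That sum is no smaller at $\hat\theta_n$, where each of its terms is at most one. Hence $\hat z_t=O(m)$ for every uncensored special observation.

An uncensored observation with regressor $e_4$ gives $\hat s=O(m)$. Two uncensored observations $A_j,A_k$ with $m/2\le j<k<m$ give $q_j'\hat\eta=O(m)$ and $q_k'\hat\eta=O(m)$. Solving these two equations gives $\|\hat\eta\|=O(m2^m/R_j)\to0$.

\medskip\noindent\emph{Step 3: two likelihood equations.}
The equations for $\delta$ are $\sum_{t\le n}g_tx_t=0$, where
\[
g_t=\hat\gamma y_t-\hat z_t\quad\text{if }D_t=0,\qquad g_t=-\lambda(\hat z_t)\quad\text{if }D_t=1 .
\]
Recall that $z^+\le\lambda(z)\le1+z^+$. Let $A_k$ be the last uncensored observation of type $A$ in the sample. For large $n$ we have $k\ge m/2$, and $B_k$ is in the sample and censored. Put $\hat\lambda=\lambda(\hat z(B_k))$.

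Consider the equation for $s$. Every censored $B_j$ contributes a positive amount, and $B_k$ contributes $\hat\lambda$. Every observation with regressor $e_4$ contributes at least $-(1+\hat s^+)$. Only finitely many other observations have $x_{t4}\ne0$. For each of them $\hat z_t=O(1)+x_{t4}\hat s$, so $g_tx_{t4}\ge-C(1+\hat s^+)$. Therefore
\begin{equation}\label{f1}
\hat\lambda\le C(\log m)^{1/4}(1+\hat s^+).
\end{equation}

Next multiply the equations for $\eta$ by $w=R_k^{-1}(-1,2^{k+1})$. We have
\[
q_j'w=(R_j/R_k)(2^{k+1-j}-1),
\]
which is $1$ for $j=k$ and at most $0$ for $j>k$. All observations in later pairs are censored, so they contribute nonnegative amounts. The ordinary observations contribute nothing. Outside pair $k$ there remain $O(m)$ observations, each with $\|x_t\|=O(R_{k-1})$ and $g_t=O(R_{k-1})$. Since $R_k=R_{k-1}^3$, their total contribution is $O(m2^kR_{k-1}^2/R_k)=o(1)$. Hence $g(A_k)-4\hat\lambda\le o(1)$, and so
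\begin{equation}\label{f2}
-\hat z(A_k)\le4\hat\lambda+o(1).
\end{equation}

By the form of the regressors and (\ref{f2}),
\[
2r_k\hat\delta_1-\hat s=\hat z(B_k)-4\hat z(A_k)\le17\hat\lambda+o(1).
\]
Together with (\ref{f1}) and Step 1, this gives
\[
(\log m)^{1/2}\le C(\log m)^{1/4}(1+\hat s^+).
\]
Thus $\hat s\to+\infty$. Since $\hat\beta=\hat\delta/\hat\gamma$, part (b) follows. \qed

The mechanism is visible in Step 3. The rare uncensored outcome at $A_k$ is fitted by a tiny change in $\eta$. That change makes the censoring of $B_k$ very unlikely, and the likelihood compensates by raising $s$.

\begin{corollary}\label{baire}
For $K=4$ and $c=0$ there is a design satisfying Theorem \ref{counter}(a) for which the Tobit ML estimator is strongly consistent at almost every $\theta$, but is not weakly consistent at any point of a dense $G_\delta$ subset of $\Theta$.
\end{corollary}

\pf Let $\theta^{(j)}$ run through a countable dense set of points with $\beta\ne0$, visiting each infinitely often. A linear change of the regressors and a rescaling of the outcomes carry Theorem \ref{counter}(b) to $\theta^{(j)}$, with the conclusion $\|\hat\beta_n\|\to\infty$.

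Build the design in stages. At stage $j$, append $e_1,\dots,e_4$ and then continue with the design for $\theta^{(j)}$. Stop at a sample size $n_j$ with
\[
P_{\theta^{(j)}}(\|\hat\beta_{n_j}\|>j)>1-1/j .
\]
By continuity, the same inequality holds on an open neighborhood $U_j$ of $\theta^{(j)}$. The set $\bigcap_i\bigcup_{j\ge i}U_j$ is a dense $G_\delta$, and on it $\hat\beta_n$ is not bounded in probability. Each $e_i$ occurs infinitely often, so Theorem \ref{counter}(a) holds as before. In particular every $\theta$ is identified, and Theorem \ref{ae}(b) applies. \qed

The example uses censoring probabilities that approach one. We do not know whether Tobit ML can fail at an identified point when the regressors are unbounded but those probabilities stay away from one.

\end{document}
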